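# A Short Proof of Reconstruction for Depth-3 Arithmetic Circuits with Constant Top Fan-in

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saraf, Shringi and Varadarajan showed that depth-3 circuits of constant top fan-in can be reconstructed in quasi-polynomial time over $\mathbb R$, $\mathbb C$ and finite fields of large characteristic. We give a short proof of their theorem, which also removes the assumption on the characteristic.

The algorithm looks for many independent short sequences of linear forms along which the lowest-order coefficient of the input looks like a single gate. This is a polynomial system in polylogarithmically many unknowns, and we show that *every* solution of it reveals an entire cluster of gates. No vanishing spaces have to be counted or enumerated. All the facts about depth-3 circuits that we need are proved here, starting from one doubling argument.

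## 1 Introduction

An arithmetic circuit describes a polynomial by the additions and multiplications that build it. To *reconstruct* a circuit is to find such a description from evaluations of the polynomial alone. We study this problem for $\Sigma\Pi\Sigma(k)$ circuits, the sums of a constant number $k$ of products of linear forms.

**PIT for $\Sigma\Pi\Sigma(k)$ circuits.** The structure theory of this model comes from polynomial identity testing (PIT). Dvir and Shpilka [DS05] used locally decodable codes to bound the rank of simple, minimal identities, and Saxena and Seshadhri [SS11] improved the bound with a doubling argument. Kayal and Saxena [KS07] tested identities by eliminating gates one at a time. In [SS13] this became a certificate of nonzeroness: an ideal modulo which the circuit is a nonzero multiple of one gate.

**Reconstruction for $\Sigma\Pi\Sigma(k)$ circuits.** The algorithms of Shpilka [Shp07] for $k=2$ and of Karnin and Shpilka [KS09] for constant $k$ search exhaustively over linear forms, so they need a small field. Large fields were treated by Sinha [Sin16, Sin22] for $k=2$, and $\mathbb R$ and $\mathbb C$ by Saraf and Shringi [SS25] for $k=3$.

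Saraf, Shringi and Varadarajan [SSV25] settled every constant $k$. They bound and compute several families of subspaces on which the polynomial vanishes, intersect them to get some linear forms of a gate, and finish with the methods of [Shp07, KS09]. We know of no other proof of their theorem; see [KST26, §1.2] for a recent account of the area.

**Some definitions.** A $\Sigma\Pi\Sigma(k)$ circuit is a sum $T_1+\dots+T_k$ in which each gate $T_i$ is a product of $d$ nonzero linear forms. As in [SSV25], circuits are homogeneous. This loses nothing, since the homogenization of $f$ can be evaluated by interpolating $t\mapsto f(t\mathbf x)$.

The number $\operatorname{rank}(\operatorname{sim}(T_i+T_j))$ is the dimension spanned by the factors of $T_i$ and $T_j$ that remain after their gcd is cancelled. A *generalized* circuit $\Sigma\Pi\Sigma(k,d,r)$ is a sum of at most $k$ polynomials of degree at most $d$, each a product of linear forms times a polynomial in at most $r$ linear forms.

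### 1.1 Our Results

We prove the following statement, which contains Theorem 1.1 of [SSV25].

**Theorem 1.1.** *For every $k\ge1$ there are constants $c_1,c_2>0$ and a randomized algorithm with the following guarantee. Let $\mathbb F$ be $\mathbb R$, $\mathbb C$, or a finite field with more than $d$ elements, and put $R=c_1(\log d)^{c_2}$. The algorithm gets black-box access to a degree-$d$ polynomial $f\in\mathbb F[x_1,\dots,x_n]$ computed by a $\Sigma\Pi\Sigma(k)$ circuit $C=T_1+\dots+T_k$. It runs in time $\operatorname{poly}(n)\cdot d^{(\log d)^{O(1)}}$, and with probability $1-o(1)$ it outputs*

1. *a $\Sigma\Pi\Sigma(k)$ circuit for $f$, if $\operatorname{rank}(\operatorname{sim}(T_i+T_j))\ge R$ for all $i\ne j$;*
2. *a generalized $\Sigma\Pi\Sigma(k-1,d,R)$ circuit for $f$, otherwise.*

**Remark 1.2 (Bit complexity).** Over $\mathbb R$ and $\mathbb C$ the coefficients of $C$ have finite bit complexity, as in [SSV25]. They may lie in $\mathbb Q$, $\mathbb Q(i)$ or any fixed number field. The running time hides a factor polynomial in their bit length, or in $\log|\mathbb F|$ for finite fields.

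**Remark 1.3 (Field characteristic).** The original theorem assumes $\operatorname{char}\mathbb F>d$ for finite fields, and small characteristic is posed as a question in [SSV25, §9]. We use $|\mathbb F|>d$ only to interpolate and to test identities. Every finite field is therefore covered if the black box accepts points of an extension with more than $d$ elements.

**Outline of the paper.** Section 2 gives an overview and Section 3 sets up the tools. Section 4 proves the structural results. Section 5 sets up the polynomial system, and Section 6 recovers the circuit from a solution.

## 2 Proof Overview

We first group close gates into clusters, as in [KS09]. This writes $f=F_1+\dots+F_s$, where the $F_i$ are far apart and each is a *term*: a product of linear forms times a polynomial in few linear forms. As in [Shp07, KS09], a linear substitution leaves only $\operatorname{polylog}d$ variables. It is enough to learn one $F_i$, since we can subtract it and repeat.

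A *block* is a short sequence $(\ell_1,\ell_2,\dots)$ of linear forms. Divide $f$ by the largest possible power of $\ell_1$, set $\ell_1=0$, and continue with $\ell_2$ and so on. The result is the *initial form* of $f$ along the block. The proof has three steps.

1. **Many independent blocks isolate a cluster.** A form that divides two surviving clusters to different powers eliminates at least one of them. After fewer than $s$ such steps, the initial form of $f$ is that of a single $F_i$, and so it is a term. This adapts the certificates of [KS07, SS13].
2. **Few independent blocks are misleading.** An initial form can be a term by accident: $\prod x_i+\prod(x_i+y)$ becomes $2\prod x_i$ at $y=0$. But the span of every such block meets one fixed space of small dimension.
3. **Any solution will do.** We solve equations that ask for many independent blocks whose initial forms are terms. By step 1 there is a solution. By step 2, many blocks of any solution isolate one and the same $F_i$. We glue their initial forms to obtain $F_i$.

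The closest precedent is [Sin16], where for $k=2$ Brill's equations are used to list the hyperplanes on which the polynomial splits into linear factors. Two more ideas come from [SSV25]: a small space that meets all harmful subspaces, and learning from restrictions in which a single cluster survives (their §§6.1 and 6.4). There the small space has to be computed, so that certain solution sets become finite, and a surviving cluster is one case among several. Here the small space appears only in the analysis, solution sets may be infinite, and a surviving cluster is the only case. Gates of low rank need no separate treatment.

## 3 Preliminaries

**Notation.** Logarithms are to base 2, and implied constants depend on $k$. We assume $d\ge2$, since a linear form can be read off directly. Put
$$N=\lceil\log(4d^2)\rceil,\qquad \lambda=6k^3N,\qquad \Gamma=(2\lambda^2)^{2k}.$$
From now on $\mathbb F$ is the finite field or number field containing the coefficients, and $\mathbb K$ denotes a finite extension of it. *Unless a field is named, polynomials, factors and subspaces are taken over the algebraic closure $\overline{\mathbb F}$.* Linear forms are homogeneous.

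### 3.1 Essential Variables

For a space $U$ of linear forms, $\overline{\mathbb F}[U]$ is the ring it generates. A basis adapted to $U$ and $U'$ shows that $\overline{\mathbb F}[U]\cap\overline{\mathbb F}[U']=\overline{\mathbb F}[U\cap U']$. So every $p\neq0$ has a smallest space $\operatorname{Ess}(p)$ with $p\in\overline{\mathbb F}[\operatorname{Ess}(p)]$. All factors of $p$ lie in this ring. If $p$ is defined over $\mathbb K$, then so is $\operatorname{Ess}(p)$, by Galois invariance.

A linear substitution $\pi$ that is injective on $\operatorname{Ess}(p)$ merely renames the essential variables of $p$. Hence $\operatorname{Ess}(\pi p)=\pi\operatorname{Ess}(p)$, and $\pi$ carries the irreducible factors of $p$ to those of $\pi p$. The same holds for factors over $\mathbb K$ when $p$ and $\pi$ are defined over $\mathbb K$.

### 3.2 Terms and Distance

**Definition 1 (Terms).** A *$U$-term* is a nonzero polynomial $h\ell_1\cdots\ell_e$ of degree at most $d$, where $h\in\overline{\mathbb F}[U]$ and the $\ell_i$ are linear forms. It is a $U$-term *over $\mathbb K$* if $h$ and the $\ell_i$ can be chosen over $\mathbb K$. An *$r$-term* is a $U$-term for some $U$ of dimension at most $r$.

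A linear form *occurs* in a rational function $Q\ne0$ if its exponent in the factorization of $Q$ is nonzero. Let $\Lambda(Q)$ be the span of the forms that occur, and define the *distance* $\Delta(F,G)=\dim\Lambda(F/G)$. For gates, $\Delta(T_i,T_j)=\operatorname{rank}(\operatorname{sim}(T_i+T_j))$.

**Definition 2 (Separation).** Let $r,\gamma$ be positive integers. Polynomials $F_1,\dots,F_s$ are *$(r,\gamma)$-separated* if they are $U$-terms for a common $U$ with $\dim U\le r$, and $\Delta(F_i,F_j)\ge\gamma r$ for all $i\ne j$. We add *over $\mathbb F$* if they are $U$-terms over $\mathbb F$.

### 3.3 Blocks and Initial Forms

Let $w=(\ell_1,\dots,\ell_b)$ be a possibly empty sequence of independent linear forms. Write $W$ for its span and $\pi_w$ for reduction modulo $W$. Given $p\ne0$, for $i=1,\dots,b$ divide by the highest power $\ell_i^{\alpha_i}$ that divides the current polynomial, and then reduce modulo $\ell_i$. The result is the *initial form* $\operatorname{in}_wp\ne0$, and $\operatorname{ord}_wp=(\alpha_1,\dots,\alpha_b)$ is the *order*. Orders are compared lexicographically.

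In coordinates that extend $w$, the order is the exponent of the least monomial in $\ell_1,\dots,\ell_b$ that appears in $p$, and $\operatorname{in}_wp$ is its coefficient. Together with §3.1, this gives three properties.

- **(I1)** The map $\operatorname{in}_w$ is multiplicative, so it extends to quotients. It sends $p$ to $\pi_wp$ whenever $\pi_wp\neq0$, and it sends nonzero forms in $W$ to constants.
- **(I2)** Let $I$ be the set of indices minimizing $\operatorname{ord}_wF_i$. If $\sum_{i\in I}\operatorname{in}_wF_i\ne0$, then $\sum_iF_i\neq 0$ and $\operatorname{in}_w(\sum_iF_i)=\sum_{i\in I}\operatorname{in}_wF_i$.
- **(I3)** If $F$ is a $U$-term and $W\cap U=0$, then $\operatorname{in}_wF$ is a $\pi_w(U)$-term. Its linear factors, with multiplicity, are exactly the images of the linear factors of $F$ outside $W$.

**Definition 3 (Blocks).** A *block* is such a sequence of length at most $2k$. It *avoids* a space $B$ if $W\cap B=0$. Blocks $w_1,w_2,\dots$ are *independent* if their concatenation is linearly independent. We then write $W_j$, $\pi_j$, $\operatorname{in}_j$ for the objects attached to $w_j$.

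### 3.4 Solving a System of Polynomial Equations

Besides interpolation and the Schwartz–Zippel lemma, we use two general-purpose algorithms. Their failure probabilities can be made exponentially small, and we ignore them.

**Theorem 3.1.**

*(a) Univariate polynomials over a given number field or finite field can be factored in randomized polynomial time* [Ber70, Lan85].

*(b) Given polynomials over $\mathbb F$ in $v$ variables, of degree at most $D$ where $D\ge2$, one can decide whether they have a common zero over $\overline{\mathbb F}$. If they do, one can construct a finite extension $\mathbb K$ and one common zero in $\mathbb K^v$. This takes randomized time polynomial in the input length and $D^{v^{O(1)}}$.*

For number fields, (b) is due to Chistov and Grigoriev [Chi86, Gri86]. For finite fields it follows from the elimination of existential quantifiers in $D^{v^{O(1)}}$ field operations [Ier89, FGM90]. Eliminate all variables but one, use (a) to choose an admissible value for it in an extension of degree $D^{v^{O(1)}}$, substitute, and repeat $v$ times.

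Polynomials in $m$ variables will be given by their coefficients. We call an algorithm *fast* if its running time is polynomial in the input length and in $d^{\operatorname{poly}(m,r,\log d)}$, where $r$ is the parameter of Definition 1.

**Lemma 3.2.** *For a nonzero homogeneous $p\in\mathbb K[x_1,\dots,x_m]$ of degree at most $d$, the linear factors of $p$ over $\mathbb K$ and the space $\operatorname{Ess}(p)$ can be computed fast.*

*Proof.* If $x_i-\sum_{j\ne i}a_jx_j$ divides $p$, then $x_i-a_jx_j$ divides the initial form of $p$ along the other $m-2$ variables. This is a nonzero binary form, so univariate factoring gives at most $d$ options for each $a_j$. Try all combinations.

In characteristic zero, $E=\operatorname{Ess}(p)$ is spanned by the partial derivatives of order $\deg p-1$ [Car06]. Over a finite field, suppose we have found independent forms in $E$, and change coordinates so that they are $x_1,\dots,x_t$. If $p$ involves no other variable, we are done. Otherwise, view $p$ as a polynomial in $x_1,\dots,x_t$ and take a nonconstant coefficient $g$, which lies in $\overline{\mathbb F}[E]$. While $\deg g>1$, replace $g$ by a nonzero partial derivative or, if there is none, by its $(\operatorname{char}\mathbb K)$-th root. Both operations stay in $\overline{\mathbb F}[E]$, so we end with a new linear form in $E$. ∎

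## 4 Structural Results about Initial Forms

### 4.1 Isolating a Term

The first lemma is a version of the doubling argument of [DS05, SS11].

**Lemma 4.1 (Doubling).** *Let $Q$ be a product of integer powers of fewer than $2^N$ linear forms, and let $w_1,\dots,w_N$ be independent blocks. Then*
$$\Lambda(Q)\subseteq Z:=\sum_{j=1}^N\pi_j^{-1}\big(\Lambda(\operatorname{in}_jQ)\big).$$

*Proof.* Note that $Z$ contains every $W_j$. Suppose that some $\ell\notin Z$ occurs in $Q$, and let
$$X=\{v\in W_1\oplus\dots\oplus W_N:\ \ell+v\text{ occurs in }Q\}.$$
The forms $\ell+v$ are pairwise non-proportional, so $1\le|X|<2^N$.

Fix $v\in X$ and $j$. Since $\ell+v\notin Z$, the form $\pi_j(\ell+v)$ is nonzero and does not occur in $\operatorname{in}_jQ$. Its exponent must therefore be cancelled by another form occurring in $Q$. After scaling, that form is $\ell+v+v'$ with $0\ne v'\in W_j$.

Thus every point of $X$ can be changed in any one prescribed coordinate while staying in $X$. A nonempty set with this property has at least $2^N$ points: the last coordinate cuts it into at least two nonempty slices, and induction applies to each. This is a contradiction. ∎

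**Lemma 4.2 (Isolation).** *Let $F_1,\dots,F_s$ be $(r,\lambda\gamma)$-separated $U$-terms, with $\dim U\le r$ and $1\le s\le2k$. There is a space $B\supseteq U$ with $\dim B<\lambda r$ such that:*

*(a) For every block $w$ avoiding $B$, the polynomials $\operatorname{in}_wF_i$ are $(r,\gamma)$-separated.*

*(b) For every $B'\supseteq B$ with $\dim B'<\gamma r$, there is a block $w$ of length less than $s$, avoiding $B'$, for which exactly one index minimizes $\operatorname{ord}_wF_i$.*

*Proof.* (a) Call a block *bad* for a pair $i\ne j$ if it avoids $U$ and $\Delta(\operatorname{in}_wF_i,\operatorname{in}_wF_j)<\gamma r$. The empty block is not bad. Suppose that a pair has $N$ independent bad blocks. Let $Q$ be the product of the linear factors of $F_i$ divided by that of $F_j$. It involves at most $2d<2^N$ forms, so (I3) and Lemma 4.1 give
$$\Delta(F_i,F_j)=\dim\Lambda(Q)<N(2k+\gamma r)\le\lambda\gamma r,$$
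a contradiction.

For each pair, choose a maximal independent family of bad blocks. Let $B$ be spanned by $U$ and all the chosen blocks. Then $\dim B\le r+\binom{2k}{2}\cdot N\cdot2k<\lambda r$. By maximality, a block avoiding $B$ is bad for no pair. With (I3), this proves (a).

(b) Start with the empty block. Suppose that the current block $w$ avoids $B'$ and that two indices $i,j$ minimize the order. By (a), $\Lambda(\operatorname{in}_wF_i/\operatorname{in}_wF_j)$ has dimension greater than $\dim B'$. So some form $\pi_w\ell$ with $\ell\notin B'+W$ occurs in this quotient.

Append $\ell$ to $w$. The new block still avoids $B'$. Its minimizers are among the old ones, and they do not include both $i$ and $j$. After at most $s-1$ steps, one minimizer is left. ∎

Taking $\gamma=\lambda$ and $B'=B$, and using (I2), we get the statement that replaces rank bounds.

**Corollary 4.3.** *A nonempty $(r,\lambda^2)$-separated family of at most $2k$ terms has nonzero sum.*

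### 4.2 Unique Clustering

The next two lemmas are analogues of the existence and uniqueness theorems of [KS09].

**Lemma 4.4 (Clustering).** *Let $G_1,\dots,G_t$ be $U$-terms with $\dim U\le r$, and let $\gamma\ge2$. There are a positive integer $r'\le(2\gamma)^{t-1}r$ and a partition of the $G_i$ into classes such that:*

- *members of the same class are at distance at most $r'$;*
- *the nonzero class sums are $(r',\gamma)$-separated, and are so over $\mathbb F$ if the $G_i$ are products of linear forms over $\mathbb F$.*

*Proof.* Put $G_i$ and $G_j$ in the same class if $\Lambda(G_i/G_j)\subseteq U$, that is, if their linear factors outside $U$ agree. While two terms in different classes have $\Delta(G_i,G_j)<(\gamma+1)r$, add $\Lambda(G_i/G_j)$ to $U$ and multiply $r$ by $2\gamma$. This preserves $\dim U\le r$ and reduces the number of classes, so it happens at most $t-1$ times. Let $r'$ be the final value of $r$.

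Each class sum is the common product of the linear factors outside $U$, times an element of $\overline{\mathbb F}[U]$. It is therefore zero or a $U$-term, and it is one over $\mathbb F$ in the stated case. If $F$ and $F'$ are the nonzero sums of two different classes, containing $G_i$ and $G_j$, then $\Lambda(G_i/G_j)\subseteq U+\Lambda(F/F')$. Hence $\Delta(F,F')\ge(\gamma+1)r'-r'=\gamma r'$. ∎

**Lemma 4.5 (Uniqueness).** *Let $F_1,\dots,F_s$ be $(r,\Gamma)$-separated, and let $G_1,\dots,G_t$ be $r$-terms with the same sum. If $t\le s\le k$, then $t=s$ and the $G_j$ are a permutation of the $F_i$.*

*Proof.* The $F_i$ and the $-G_j$ are $U$-terms for a common $U$ of dimension at most $(k+1)r$. Cluster them together with $\gamma=\lambda^2$. Their total is zero, so every class sum is zero by Corollary 4.3.

Distances within a class are at most $(2\lambda^2)^{2k-1}(k+1)r<\Gamma r$, so the $F_i$ lie in $s$ different classes. Each of these must also contain some $-G_j$. Since $t\le s$, each has the form $\{F_i,-G_j\}$, and then $F_i=G_j$. ∎

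## 5 Algorithmically Computing Splitting Blocks

Fix $r$ and put $M=2\lambda r$. A block $w$ *splits* $f$ if $\operatorname{in}_wf$ is an $r$-term. This condition refers only to $f$, yet it detects the hidden summands.

### 5.1 Splitting Blocks Reveal a Summand

**Lemma 5.1.** *Let $f=F_1+\dots+F_s$, where the $F_i$ are $(r,\lambda\Gamma)$-separated $U$-terms, $\dim U\le r$ and $1\le s\le k$.*

*(a) There exist $M$ independent blocks that split $f$.*

*(b) For any $M$ independent blocks that split $f$, there are an index $i$ and a set $J\subseteq[M]$ of size $N+1$ such that $U\cap\sum_{j\in J}W_j=0$ and $\operatorname{in}_jf=\operatorname{in}_jF_i$ for all $j\in J$.*

*Proof.* Take $B$ from Lemma 4.2 with $\gamma=\Gamma$.

(a) Apply Lemma 4.2(b) $M$ times, with $B'$ spanned by $B$ and the blocks already found. This is allowed because $\dim B'<\lambda r+Mk\le\Gamma r$. By (I2) and (I3), each block obtained splits $f$.

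(b) Keep the block $w_j$ if it avoids $B+W_1+\dots+W_{j-1}$, and discard it otherwise. At each discarded block, $\dim\big(B\cap(W_1+\dots+W_j)\big)$ increases. So more than $M-\lambda r\ge kN$ blocks are kept, and the sum of their spans meets $B$ trivially.

Let $w_j$ be a kept block, and let $I$ be the set of indices $i$ for which $F_i$ has least order along it. By Lemma 4.2(a), the terms $\operatorname{in}_jF_i$ with $i\in I$ are $(r,\Gamma)$-separated. Their sum is nonzero by Corollary 4.3, so by (I2) it equals the $r$-term $\operatorname{in}_jf$. Lemma 4.5 with $t=1$ gives $|I|=1$.

Each kept block thus satisfies $\operatorname{in}_jf=\operatorname{in}_jF_i$ for some $i$, and some $i$ is used at least $N+1$ times. ∎

### 5.2 Setting Up a System of Equations

We cannot afford an unknown for each of the $d$ linear factors of a term. The following criterion plays the role of Brill's equations and holds in every characteristic.

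**Lemma 5.2.** *Let $p(z,\mathbf y)$ be nonzero and homogeneous, with degree $e$ and leading coefficient $h(\mathbf y)$ as a polynomial in $z$. Then $p=h\prod_{i=1}^e(z-a_i(\mathbf y))$ for some linear forms $a_i$, possibly zero, if and only if*
$$p(z,\mathbf y+\mathbf y')\ \text{ divides }\ \operatorname{Res}_u\big(p(u,\mathbf y),\,p(z-u,\mathbf y')\big)\ \text{ in }\ \overline{\mathbb F}(\mathbf y,\mathbf y')[z].\tag{$*$}$$

*Proof.* Up to a unit, the resultant is $\prod(z-\zeta-\zeta')$, where $\zeta$ and $\zeta'$ run over the roots of $p(\cdot,\mathbf y)$ and $p(\cdot,\mathbf y')$ with multiplicity. If $p$ factors as stated, $(*)$ follows from $a_i(\mathbf y+\mathbf y')=a_i(\mathbf y)+a_i(\mathbf y')$.

Conversely, assume $(*)$. Let $q$ be an irreducible factor of $p$ that involves $z$, and let $X$ be its zero set. Then $q(\zeta+\zeta',\mathbf y+\mathbf y')=0$ for some pair of roots. The points $(\zeta,\mathbf y)$ and $(\zeta',\mathbf y')$ lie on irreducible components $X_1$ and $X_2$ of $\{p=0\}$. The entries of $\mathbf y,\mathbf y'$ are algebraically independent, and their number is $\dim(X_1\times X_2)$. So the pair is a generic point of the irreducible variety $X_1\times X_2$, which gives $X_1+X_2\subseteq X$.

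All three sets are irreducible hypersurfaces and cones. Since they contain $0$, we get $X_1=X_2=X$. Thus $X$ is closed under addition and scaling, so it is a hyperplane and $q$ is linear. The factors of $p$ that do not involve $z$ multiply to $h$, up to a scalar. ∎

**Lemma 5.3.** *Given $r$ and a nonzero homogeneous $f\in\mathbb F[x_1,\dots,x_m]$ of degree $d$, a fast algorithm finds $M$ independent blocks that split $f$, defined over some finite extension $\mathbb K$, or reports that none exist.*

*Proof.* We claim that a nonzero homogeneous $g(\mathbf y)$ of degree at most $d$ is an $r$-term if and only if the following holds:

> There are a vector $\mathbf c$ and matrices $D_1,D_2$ of sizes $m\times r$ and $r\times m$ such that $p=g(\mathbf y+z\mathbf c)$ satisfies $(*)$, and its leading coefficient satisfies $h(\mathbf y)=h(D_1D_2\mathbf y)$.

If this holds, set $z=0$ in the factorization of Lemma 5.2 to see that $g$ is an $r$-term. Conversely, let $g=h_0\prod\ell_i$ with $h_0\in\overline{\mathbb F}[U]$, $\dim U\le r$ and all $\ell_i\notin U$. Choose $\mathbf c$ at which $U$ vanishes and no $\ell_i$ does. Then $p=h_0\prod(\ell_i(\mathbf y)+z\ell_i(\mathbf c))$ satisfies $(*)$. For $D_1D_2$ take a projection of rank $\dim U$ that fixes the forms in $U$. This proves the claim.

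Now substitute $\mathbf x=P\mathbf y$ for an unknown matrix $P$ with $\det P\ne0$. The blocks will be disjoint consecutive groups of the new coordinates; every independent family arises in this way. Try all choices of their lengths and of the orders $\alpha_j$ of $f$ along them. For each $j$, expand $f(P\mathbf y)$ in the variables of the $j$-th group. Require that the coefficients of all monomials with exponent below $\alpha_j$ vanish, and let $g_j$ be the coefficient at $\alpha_j$.

Impose the condition of the claim on each $g_j$, with its own unknowns $\mathbf c,D_1,D_2$. To do so, try all choices of $e=\deg_zp$ and of a monomial of $h$ with nonzero coefficient, and require that the coefficients of higher powers of $z$ vanish. Condition $(*)$ then says that a pseudo-remainder vanishes identically in $z,\mathbf y,\mathbf y'$. Each condition $a\ne0$ is written as $aa'=1$ with a new unknown $a'$.

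There are $d^{\operatorname{poly}(m,M)}$ choices in all. Each gives a system of degree $\operatorname{poly}(d,m)$ in $\operatorname{poly}(m,M)$ unknowns, which can be written out fast by dense polynomial arithmetic. Apply Theorem 3.1(b) to each system. ∎

## 6 Learning the Circuit from Initial Forms

### 6.1 Gluing Projections

Recovering a gate from $O(\log d)$ projections goes back to [Shp07, KS09]. Here it is done by linear algebra.

**Lemma 6.1.** *Let $\pi_1,\dots,\pi_t$ be linear substitutions over $\mathbb K$ into at most $m$ variables. Suppose that their kernels $W_j$ on linear forms satisfy $\bigcap_jW_j=0$. Let $p\ne0$ be homogeneous over $\mathbb K$, of degree at most $d$, with $\operatorname{Ess}(p)\cap\sum_jW_j=0$. Then*
$$\operatorname{Ess}(p)=\bigcap_j\pi_j^{-1}\big(\operatorname{Ess}(\pi_jp)\big).$$
*Given each $\pi_jp$ up to a scalar, a fast algorithm finds $p$ up to a scalar, as a polynomial in a basis of $\operatorname{Ess}(p)$.*

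*Proof.* With $E=\operatorname{Ess}(p)$, the right side is $\bigcap_j(E+W_j)$. This equals $E+\bigcap_jW_j=E$, because the sum of $E$ and $\sum_jW_j$ is direct. Compute $E$ using Lemma 3.2, and recover $p$ from $\pi_1p$ by inverting $\pi_1$ on $E$. ∎

**Lemma 6.2.** *Let $F$ be a homogeneous $U$-term over $\mathbb K$ in $m$ variables. Let $w_0,\dots,w_N$ be independent blocks over $\mathbb K$ with $U\cap\sum_jW_j=0$. Then $F$ can be computed fast from the blocks and the polynomials $g_j=\operatorname{in}_jF$.*

*Proof.* In this proof, factors are taken over $\mathbb K$. Write $F=h\prod\ell^{e_\ell}$, where $h$ has no linear factor. Then $\operatorname{Ess}(h)\subseteq U$. By §3.1, removing the linear factors of $g_j$ leaves $\pi_jh$ up to a scalar. So Lemma 6.1 recovers $h$.

Next we list candidates for the linear factors. For each $0\le a<b\le2$ and each pair of linear factors $p\mid g_a$ and $q\mid g_b$, compute $\pi_a^{-1}\langle p\rangle\cap\pi_b^{-1}\langle q\rangle$. Let $S$ contain one generator of each one-dimensional space obtained. Then $|S|\le3d^2<2^N$. The three spaces $W_a+W_b$ have trivial intersection, so each linear factor of $F$ lies outside one of them. By Lemma 6.1, it belongs to $S$ up to a scalar.

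The multiplicities $(e_\ell)_{\ell\in S}$ satisfy the following equations, for every $j$ and every nonzero linear form $p$ modulo $W_j$:
$$\sum_{\ell\in S:\ \langle\pi_j\ell\rangle=\langle p\rangle}e_\ell=\text{the multiplicity of $p$ in $g_j$}.$$
For each $j$, at most $|S|$ of these equations are nontrivial.

The system has only one rational solution. Indeed, the difference of two solutions, with denominators cleared, gives $Q=\prod_{\ell\in S}\ell^{a_\ell}$ with every $\operatorname{in}_jQ$ constant. By Lemma 4.1, $\Lambda(Q)$ lies in the sum of any $N$ of the $N+1$ spaces $W_j$. These sums have trivial intersection, so every $a_\ell$ is zero.

Solve the system to get $F$ up to a scalar, and fix the scalar by comparing with $g_0$. ∎

### 6.2 Small Variate Case

**Lemma 6.3.** *There is a fast algorithm that takes $r$, $s\le k$ and a homogeneous $f\in\mathbb F[x_1,\dots,x_m]$, with the following guarantee. If $f=F_1+\dots+F_s$, where the $F_i$ are homogeneous of degree $d$ and $(r,\lambda\Gamma)$-separated over $\mathbb F$, then it outputs $\{F_1,\dots,F_s\}$.*

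*Proof.* The algorithm is recursive.

1. If $s=0$ and $f=0$, return the empty set. If exactly one of them is zero, fail.
2. Find $M$ independent blocks that split $f$, by Lemma 5.3. If there are none, fail.
3. For each $J\subseteq[M]$ of size $N+1$, run the procedure of Lemma 6.2 on $(\operatorname{in}_jf)_{j\in J}$. Keep its result $G=h\prod\ell^{e_\ell}$ only if the procedure completes, the $e_\ell$ are nonnegative integers, $\deg G=d$, $\dim\operatorname{Ess}(h)\le r$, and $G$ has coefficients in $\mathbb F$.
4. For each $G$ kept, recurse on $f-G$ and $s-1$. If a call succeeds, return its output together with $G$. If none does, fail.

The recursion has depth at most $k$ and branching at most $2^M$, so it is fast on every input.

Under the hypothesis, Lemmas 5.1 and 6.2 show that some $F_i$ is kept in step 3. The other summands are still separated, so by induction the algorithm succeeds. Any successful run writes $f$ as a sum of $s$ polynomials that are $r$-terms. By Lemma 4.5, they are the $F_i$. ∎

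### 6.3 Proof of Theorem 1.1

Take $c_2=k(4k+1)$, and choose $c_1$ so that $R\ge(2\lambda\Gamma)^k$ for all $d\ge2$. Apply Lemma 4.4 to $T_1,\dots,T_k$, starting from the zero space and the bound $1$, with $\gamma=\lambda\Gamma$. This gives
$$f=F_1+\dots+F_s,\qquad s\le k,$$
where the $F_i$ are $(r,\lambda\Gamma)$-separated $U$-terms over $\mathbb F$, with $\dim U\le r$ and $\lambda\Gamma r\le R/2$. If $s=k$, the $F_i$ are the gates of $C$. The algorithm tries all $r\le R$ and $s\le k$, and we follow the correct choice.

**Reducing the number of variables.** Put $t=\lceil k^2R\rceil$ and $m=t^2$, and pick $A\in\{0,1\}^{n\times m}$ uniformly at random. Let $\sigma$ be the substitution $\mathbf x=A\mathbf y$. For $a\in[n]$, let $\sigma_a$ be the substitution $\mathbf x=A\mathbf y+y_0\mathbf e_a$, where $\mathbf e_a$ is the $a$-th unit vector. On linear forms,
$$\ker\sigma_a\subseteq\ker\sigma\qquad\text{and}\qquad\bigcap_a\ker\sigma_a=0.$$

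Let $Z$ be spanned by $U$ and, for each pair $i<j$, by $\lambda\Gamma r$ independent forms occurring in $F_i/F_j$. Call $A$ *good* if $\sigma$ is injective on $Z$ and on $Z+\langle\ell,\ell'\rangle$ for all linear factors $\ell,\ell'$ of $F_1\cdots F_s$. These are at most $(kd)^2$ spaces, each of dimension at most $t$.

Fix one such space, and reveal the columns of $A$ in $t$ groups of $t$. A nonzero form vanishes on a random column with probability at most $1/2$. So while the kernel on this space is nonzero, each group shrinks it with probability at least $1-2^{-t}$. Hence $A$ fails to be good with probability at most $(kd)^2t2^{-t}$. This is at most $1/4$, since $t\ge2k^2N$.

Suppose that $A$ is good. Then $\sigma$ and each $\sigma_a$ create no new linear factors in any $F_i$, keep non-proportional linear factors non-proportional, and preserve independence in $Z$. So the images of $F_1,\dots,F_s$ are still $(r,\lambda\Gamma)$-separated over $\mathbb F$. For each $a$, interpolate $\sigma_af$ from the black box and apply Lemma 6.3 to obtain $\{\sigma_aF_1,\dots,\sigma_aF_s\}$.

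**Lifting.** Setting $y_0=0$ turns $\sigma_a$ into $\sigma$. The $\sigma F_i$ are distinct, so we can match the summands obtained for different $a$.

Write $F_i=h\prod\ell^{e_\ell}$ over $\mathbb F$, where $h$ has no linear factor over $\mathbb F$; then $\operatorname{Ess}(h)\subseteq U$. Lemma 3.2, applied to $\sigma_aF_i$, gives $\sigma_ah$ and the $\sigma_a\ell$ up to scalars, along with the $e_\ell$. The forms $\sigma\ell$ are pairwise non-proportional, so these factors can also be matched across $a$.

Lemma 6.1 with $\sigma_1,\dots,\sigma_n$ now recovers $h$ and each $\ell$ up to scalars. Comparing with $\sigma F_i$ fixes the overall scalar. We have found each $F_i$ as a product of linear forms and a polynomial in at most $r$ linear forms, all over $\mathbb F$.

**Choosing the output.** Run this for all $r$ and $s$, with $O(\log nd)$ independent matrices $A$. Discard every run that does not produce a generalized $\Sigma\Pi\Sigma(k,d,R)$ circuit. Test the others against the black box at random points of $H^n$, where $H\subseteq\mathbb F$ has $d+1$ elements. By the Schwartz–Zippel lemma, each point exposes a wrong circuit with probability at least $1/(d+1)$, so $\operatorname{poly}(n,d)$ points suffice.

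With probability $1-o(1)$, the list $\mathcal L$ of surviving circuits contains $F_1+\dots+F_s$, and all its members compute $f$. We choose from it as follows.

1. If $\mathcal L$ contains an ordinary circuit with $k$ gates at pairwise distance at least $R$, output it.
2. Otherwise, output a member of $\mathcal L$ with at most $k-1$ summands. If there is none, take an ordinary circuit in $\mathcal L$ and merge two of its gates at distance less than $R$. Their sum is their gcd times a polynomial in fewer than $R$ linear forms.

Suppose first that the gates of $C$ are at pairwise distance at least $R$. Since $r<R$, every class in the clustering is a single gate. So $C\in\mathcal L$, and rule 1 gives the required output.

Suppose instead that two gates of $C$ are at distance less than $R$. A circuit as in rule 1 would be $(1,\Gamma)$-separated, so by Lemma 4.5 it would have the same gates as $C$, which is impossible. Hence rule 2 applies. It can be carried out because $s<k$ or $C\in\mathcal L$, and it gives a $\Sigma\Pi\Sigma(k-1,d,R)$ circuit.

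Finally, $m$ and $r$ are $(\log d)^{O(1)}$, so the total time is $\operatorname{poly}(n)\cdot d^{(\log d)^{O(1)}}$. ∎

## 7 Future Work

The threshold $R$ grows with $d$ because Lemma 4.1 uses about $\log d$ blocks. Rank bounds over $\mathbb R$ and $\mathbb C$ do not depend on $d$, so one may ask whether a constant number of splitting blocks can give a polynomial-time algorithm over these fields. Proper learning when some gates are close, a question raised in [SSV25], is not addressed by our method.
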